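# On complete learning by a Bayesian monopolist in the normal linear model

Claude

*Autonomous unpublished manuscript*

## Interior limits when a regressor is observed after the action

A risk-neutral monopolist faces a linear demand curve with normal errors and has a nondegenerate normal prior on its coefficients. The curve contains i.i.d. normal regressors of known distribution, which are observed only after the action is chosen. Counting the limit points of the regressors leaves such an agent one equation short. We prove that, for every discount factor below one, every optimal policy and every such prior outside an explicit null set, almost surely either all the coefficients are learned or the action converges to an endpoint of its compact range. One regressor is enough. Without it, complete learning is known to have probability zero in the standard pricing problem.

## 1. Introduction

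Consider a firm that chooses a price or a quantity $x_t$ at each date and then observes $z_t$ and

$$y_t=\alpha+\beta x_t+\phi\cdot z_t+\varepsilon_t. \tag{1}$$

The firm does not know $\theta=(\alpha,\beta,\phi)$. It updates a prior by Bayes' rule and maximizes expected discounted profit. Will it learn $\theta$?

This is model A of Nyarko (1991). He shows that the action converges, and that each limit point of the regressors reveals one linear equation in $\theta$. The firm therefore learns $\phi$ and the height of the demand curve at the limiting action. The slope requires one more equation. After his Proposition 4.2, Nyarko asks whether it can be obtained. He thinks this unlikely, because with $\phi$ known the model reduces to the simple regression of Kiefer and Nyarko (1989), in which learning can fail. Kaji, Kandori and Yamamoto (2026b) have since shown that in the simple normal regression it fails almost surely, under mild regularity conditions.

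We show that the answer is positive for a risk-neutral monopolist with normal prior, errors and regressors. Apart from a null set of priors, learning can fail only if the action converges to an endpoint of its range. In the pricing example of section 3, the probability of complete learning is zero without $z_t$ and exceeds $1-10^{-11}$ with it. Yet the firm cannot respond to the current $z_t$, and $\phi$ does not enter the expected profit of any action.

The reason is that knowing $\phi$ differs from estimating it ever more precisely. Let $G_t$ be the accumulated cross-product of $z$ with past deviations of the action. While $G_t\ne0$, estimating $\phi$ disturbs estimated marginal profit by an amount of order $|G_t|/t$ at each date. The squares of these disturbances are summable, which suggests that they are harmless. But an optimizing agent amplifies them, and we show that their absolute values are what matters. Learning can therefore stop only if $G_t\to0$. Estimated marginal profit must also tend to zero. With one regressor, the two quantities move together like a time-changed Brownian motion in the plane, and such a process does not converge to a prescribed point.

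The main difficulty is that the optimal policy is unknown and need not be continuous. We obtain what we need by comparing it with other feasible policies.

Section 2 states the theorem and section 3 gives examples. Section 4 derives the theorem from six lemmas, and section 5 concludes. The remaining proofs are in the appendix.

### Relationship to existing literature

Incomplete learning by an optimizing agent goes back to Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), and Kiefer and Nyarko (1989). Lai and Robbins (1982) and den Boer and Zwart (2014) give counterparts for least squares rules. The closest results are those of Kaji, Kandori and Yamamoto (2026a, b), for smooth and for optimal policies. Their model has no exogenous regressor, and they show that deviations of the action contract multiplicatively. Our theorem shows that a regressor prevents this contraction from trapping the monopolist at an interior action.

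Qiang and Bayati (2016) show that covariates, even useless ones, can make a greedy pricing rule learn. There the covariates are seen before the price is set, so they move the price directly, as in Nyarko's model B. Mean demand at one price is also assumed known. Neither feature is present here.

With a normal prior, learning is complete exactly when the posterior covariance vanishes [Sternby (1977)]. This can happen along a convergent sequence of actions. What is new is that optimal behavior makes it happen. The tools adapt familiar ideas. Lemma 4.3 is a discrete local time argument, suggested by the heavy tails of random linear recursions [Kesten (1973)]. Lemma 4.4 uses Lyapunov functions in the manner of Lamperti (1960). Lemma 4.5 follows the pattern of proofs of nonconvergence to unstable points [Pemantle (1990)].

## 2. The model and the main theorem

Dates are $t=0,1,\dots$, and $z_t\in R^k$ with $k\ge1$. Profit at date $t$ is $x_ty_t-C(x_t)$. If $x$ is a price net of a constant marginal cost and $y$ is demand, then $C=0$. If $x$ is output and $y$ is the market price, then $C$ is the cost of production. We assume:

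**(A1)** The prior is $N(m_0,\Sigma_0)$ with $\Sigma_0$ positive definite. The $\varepsilon_t$ are i.i.d. $N(0,1)$. The $z_t$ are i.i.d. with a known distribution that has mean zero, identity covariance, and $\mathrm E\exp(a|z|^2)<\infty$ for some $a>0$. The parameter and the two sequences are independent.

**(A2)** Actions lie in $[x_L,x_U]$, where $0\le x_L<x_U<\infty$. The function $C$ is continuous there and three times continuously differentiable in the interior.

**(A3)** Let $\omega=(e,z)$, where $e$ is standard normal and independent of $z$. Then $\mathrm E\log|w+\lambda\omega|>0$ for every unit vector $w\in R^{k+1}$ and every $\lambda\neq0$.

The means and variances in (A1) are normalizations. Normal regressors always satisfy (A3), as section 3 shows.

Let $F_t$ be generated by the observations before date $t$, and let $\mathrm E_t$ denote expectation given $F_t$. The action $x_t$ is $F_t$-measurable, and the posterior given $F_t$ is $N(m_t,\Sigma_t)$. Expected profit given $\theta$ is $R(x,\theta)=x(\alpha+\beta x)-C(x)$.

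Fix $\delta\in[0,1)$. A policy is *optimal* if at each date its continuation almost surely maximizes $\mathrm E_t\sum_{j\ge0}\delta^jR(x_{t+j},\theta)$. The maximum is denoted $V(m_t,\Sigma_t)$. Learning is *complete* if $m_t\to\theta$ and $\Sigma_t\to0$.

Write

$$n(p)=(1,p,0),\qquad c(p)=(1,2p,0),\qquad d(p)=(-p,1,0).$$

Thus $\theta\cdot n(p)$ is the mean outcome at $p$ and $\theta\cdot c(p)$ is marginal revenue. Call a belief $N(m,\Sigma)$ *inert* if, for some interior $p$,

$$m\cdot c(p)=C'(p)\quad\text{and}\quad \Sigma c(p)\text{ is a multiple of }d(p). \tag{2}$$

At such a belief expected marginal profit at $p$ is zero, and observations at $p$ cannot change it.

Condition (2) requires $\Sigma_{\alpha\alpha}+3p\Sigma_{\alpha\beta}+2p^2\Sigma_{\beta\beta}=0$. So for each positive definite $\Sigma$, the means of inert beliefs lie on at most two hyperplanes. No belief under which the correlation of $\alpha$ and $\beta$ exceeds $-0.94$ is inert.

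**Theorem 2.1.** *Assume (A1)–(A3) and let the prior not be inert. For every $\delta\in[0,1)$ and every optimal policy, almost surely either learning is complete or $x_t$ converges to $x_L$ or to $x_U$. Where learning is complete, $R(x_t,\theta)\to\max_xR(x,\theta)$.*

Probabilities are computed with $\theta$ drawn from the prior. By Fubini's theorem, the conclusion also holds almost surely at Lebesgue-almost every fixed $\theta$.

## 3. Examples

We first give two classes of regressors to which the theorem applies.

**Proposition 3.1.** *Condition (A3) holds in each of the following cases:*

*(i) $z$ is standard normal, with any $k\ge1$;*

*(ii) the coordinates of $z$ are independent, standardized and bounded by $B$, and $k$ exceeds a constant depending only on $B$.*

Next we control the endpoints.

**Proposition 3.2.** *Assume the hypotheses of Theorem 2.1.*

*(i) If $C'(x)\to-\infty$ as $x\downarrow x_L$ and $C'(x)\to\infty$ as $x\uparrow x_U$, learning is complete almost surely.*

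*(ii) Let $C=0$. Suppose the prior mean of marginal revenue is $\zeta_L>0$ prior standard deviations above zero at $x_L$, and $\zeta_U>0$ prior standard deviations below zero at $x_U$. Then learning is complete with probability at least $1-e^{-\zeta_L^2/2}-e^{-\zeta_U^2/2}$.*

*Example (monopolist with zero costs).* Let prices range over $[1,20]$. Let $\alpha\sim N(10,1)$, $\beta\sim N(-1,0.01)$ and $\phi\sim N(0,1)$ be independent, and let $z_t$ be a standard normal scalar. Then $\zeta_L>7.8$ and $\zeta_U>7.2$, so learning is complete with probability above $1-10^{-11}$.

Now reveal $\phi$ to the firm at the start. Theorem 6 of Kaji, Kandori and Yamamoto (2026b) applies, and the probability of complete learning is zero. Both statements hold for every $\delta\in[0,1)$.

*Counter-example.* The restriction on the prior cannot be dropped. Let $C=0$ and $\delta=0$, and take a prior that is inert at $p$ with $\mathrm E\beta<0$. Charging $p$ changes neither $m_t\cdot c(p)$ nor $\Sigma_tc(p)$. The firm therefore charges $p$ as long as $\mathrm E_t\beta<0$. By optional stopping, this lasts forever with positive probability, and then learning is incomplete.

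## 4. The additional equations

### 4.1. Beliefs when learning is incomplete

Put $X_t=(1,x_t,z_t)$, $s_t^2=1+X_t\cdot\Sigma_tX_t$ and $e_t=(y_t-m_t\cdot X_t)/s_t$. Bayes' rule gives

$$m_{t+1}=m_t+\xi_te_t,\qquad \Sigma_{t+1}=\Sigma_t-\xi_t\xi_t^\top,\qquad \xi_t=\Sigma_tX_t/s_t. \tag{3}$$

The innovations $\omega_t=(e_t,z_t)$ are i.i.d. with the law in (A3), and $\omega_t$ is independent of $F_t$. We may regard a policy as a sequence of functions of past innovations. The pair $(m_t,\Sigma_t)$ converges, and $N(m_\infty,\Sigma_\infty)$ is the law of $\theta$ given all observations.

Let $\Lambda_t=\Sigma_t^{-1}=\Sigma_0^{-1}+\sum_{i<t}X_iX_i^\top$, and let $B_t$ be its $(\alpha,\phi)$ block. Let $v_t$ be the posterior variance of $\beta$. Regressing $\theta$ on $\beta$ under the posterior gives

$$\Sigma_t=v_t\hat d_t\hat d_t^\top+B_t^{-1},\qquad \hat d_t=(-\bar x_t,1,-\vartheta_t), \tag{4}$$

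where $B_t^{-1}$ is padded with zeros. This defines $\bar x_t$ and $\vartheta_t$. The first lemma is a quantitative form of results in Easley and Kiefer (1988) and Nyarko (1991).

**Lemma 4.1.** *Almost surely where learning is incomplete, $v_\infty>0$, the sequences $x_t$ and $\bar x_t$ have a common limit $x_\infty$, and $\Sigma_\infty=v_\infty d(x_\infty)d(x_\infty)^\top$. The constant policy $x_\infty$ is optimal for the limiting belief, and*

$$\sum_t\Big[(x_t-\bar x_t)^2+|\vartheta_t|^2+\mathrm E_t\sum_{j\ge0}\delta^j(x_{t+j}-x_t)^2\Big]<\infty. \tag{5}$$

Fix an integer $N$ and a compact interval $H\subset(x_L,x_U)$ with $\max H\le\frac32\min H$. Let

$$I=\{v_\infty>1/N,\ |m_\infty|<N,\ x_\infty\in\operatorname{int}H\}.$$

Countably many such events cover incomplete learning with an interior limit. So we must show that $P(I)=0$. Statements made "on $I$" hold almost surely there, and their constants may depend on the sample path.

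Let $p_t$ be the larger root of

$$n(p)\cdot\Sigma_tc(p)=(B_t^{-1})_{\alpha\alpha}+v_t(p-\bar x_t)(2p-\bar x_t)=0. \tag{6}$$

At this action the mean outcome is uncorrelated with marginal revenue. Define

$$u_t=x_t-p_t,\qquad g_t=m_t\cdot c(p_t)-C'(p_t),\qquad Q_t=\mathrm E_t\sum_{j\ge0}\delta^j(x_{t+j}-p_t)^2.$$

Call date $t$ *regular* if

$$t\ge t_0,\quad v_t\ge1/N,\quad |m_t|\le N,\quad \bar x_t\in H,\quad \|B_t-t\,\mathrm{Id}\|\le t^{0.51},\quad Q_t\le1/t_0,$$

where $t_0$ is a sufficiently large constant. The first five conditions ensure that $p_t$ exists and equals $\bar x_t+O(1/t)$. Quantities involving $p_t$ may be set to zero when one of these five conditions fails. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model, $H$ and $N$.

By (6) we can write

$$\Sigma_tc(p_t)=\kappa_td(p_t)+(0,0,\gamma_t).$$

At regular dates $\kappa_t=v_t(2p_t-\bar x_t)\asymp1$ and $\gamma_t=-\kappa_t\vartheta_t+O(1/t)$. Let $G_t$ be the $\phi$ block of $\Lambda_td(p_t)$. It equals $\sum_{i<t}(x_i-p_t)z_i$ plus a term from the prior. Multiplying the last display by $\Lambda_t$ gives $\kappa_tG_t+(\Lambda_t)_{\phi\phi}\gamma_t=0$. Hence, at regular dates,

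$$|\gamma_t|\asymp|G_t|/t,\qquad \sigma_t:=c(p_t)\cdot\Sigma_tX_t=\kappa_tu_t+\gamma_t\cdot z_t. \tag{7}$$

The revision of expected marginal profit at $p_t$ is $\sigma_te_t/s_t$. Put $\bar\sigma_t=|u_t|+|\gamma_t|$. By Lemma 4.1, on $I$ all large dates are regular, $g_t\to0$, and $\sum_t(\bar\sigma_t^2+Q_t)<\infty$.

### 4.2. The cross-product must vanish

The next lemma says that an optimizing agent does not ignore a nonzero marginal profit.

**Lemma 4.2.** *There is a constant $K\ge1$ such that, at every regular date and for every $L\ge1$,*

$$|g_t|\le K|u_t|+K\sqrt L\big(|\gamma_t|+\sqrt{Q_t/t}\big)+Ke^{-L/K}. \tag{8}$$

Call a regular date *responsive* if $|g_t|\le2K|u_t|$. At the other regular dates, for every $L\ge1$,

$$|u_t|\le |g_t|/(2K)\le\sqrt L\big(|\gamma_t|+\sqrt{Q_t/t}\big)+e^{-L/K}. \tag{9}$$

We can now derive $k$ further equations that an incomplete-learning limit must satisfy. This step does not use (A3).

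**Lemma 4.3.** *On $I$, $G_t\to0$. Moreover $\sum_tt^{-0.1}\bar\sigma_t<\infty$ and $G_t=-\sum_{i\ge t}u_iz_i+O(t^{-0.38})$.*

### 4.3. The equations cannot all hold

Put

$$w_t=(g_t/\kappa_t,\,G_t),\qquad r_t=|w_t|,\qquad \lambda_t=u_t/r_t,\qquad \eta_t=t^{-0.49}+|u_t|.$$

We have shown that $w_t\to0$ on $I$. To first order $w_{t+1}=w_t+u_t\omega_t$, so the agent chooses the scale of the step but not its direction. The next lemma expresses the repulsion from the origin that results.

**Lemma 4.4.** *There are constants $\nu\in(0,1]$, $q_0\in(0,\frac18]$ and $K'$ with the following properties. Write $\|(h,G)\|=|(h,G)|+\nu|h|$. Let $t$ be regular with $0<r_t\le1$, and let $\mathcal E$ be the event that $t+1$ is regular.*

*(i) $\mathrm E_t[(\|w_{t+1}\|/\|w_t\|)^{-q_0};\mathcal E]\le1+b_t$. Here $b_t=K'\eta_t/t$ if $t$ is responsive, and $b_t=K'(\eta_t/t+\eta_t|\lambda_t|+\lambda_t^2)$ otherwise.*

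*(ii) $\mathrm E_t[(r_{t+1}/r_t)^{-q};\mathcal E]\le1+K'q(q+\eta_t^{1/4})$ for every $q\in(0,\frac18]$.*

If $\sum b_t<\infty$, part (i) keeps $w_t$ away from zero. So we must bound $\lambda_t$ at unresponsive dates, however small $r_t$ may be. The obstacle in (9) is $Q_t$, which could be dominated by a small chance of a large future experiment.

We remove this obstacle in two steps. First we obtain a rate of convergence. We then use the rate to show that the limiting belief is not on the margin between experimenting and stopping, which bounds $Q_t$.

**Lemma 4.5.** *On $I$, $|p_t-x_\infty|+|v_t-v_\infty|=o(t^{-1/2})$.*

**Lemma 4.6.** *On $I$, $Q_t=O(g_t^2+t|\gamma_t|^2+e^{-at})$ for some $a>0$.*

*Proof of Theorem 2.1.* We first check that almost surely no posterior is inert. Suppose the date $t$ belief is not. Given $F_t$ and $z_t$, the matrix $\Sigma_{t+1}$ is fixed, and at most two values of $p$ satisfy the second condition in (2). For such a $p$, the equation $m_{t+1}\cdot c(p)=C'(p)$ has positive probability only if $\xi_t\cdot c(p)=0$ and $m_t\cdot c(p)=C'(p)$. Then $\Sigma_tc(p)=\Sigma_{t+1}c(p)$, so the date $t$ belief would be inert. It follows by induction that $r_t>0$ at all regular dates.

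Fix $T$, and let $\mathbf 1_t$ indicate that every date $i\in[T,t]$ is regular with $r_i\le1$. On $I$ there is a $T$ for which $\mathbf 1_t=1$ for all $t\ge T$. For large $n$ take $q=n^{-1/2}$. By Lemma 4.4(ii),

$$\mathbf 1_n\,(r_n/r_T)^{-q}\exp\Big(-K'q\sum_{t=T}^{n-1}(q+\eta_t^{1/4})\Big)$$

has mean at most one. By the Markov inequality and the Borel–Cantelli lemma, it is eventually at most $n^2$. On $I$, Hölder's inequality gives $\sum_{t=T}^{n-1}\eta_t^{1/4}=O(n^{0.88})$. Hence

$$\log(1/r_n)=O(n^{0.88})\quad\text{on }I. \tag{10}$$

Now take $L=t^{0.9}$ in (9). By Lemma 4.6,

$$\sqrt{LQ_t/t}=O\big(t^{-0.05}|g_t|+t^{0.45}|\gamma_t|+e^{-at/2}\big).$$

The term in $g_t$ can be absorbed in (9). So by (7), at unresponsive dates $|u_t|=O(t^{-0.55}r_t+\exp(-t^{0.9}/K))$. By (10), $\lambda_t=O(t^{-0.55})$ at these dates. Since $\sum u_t^2<\infty$, we obtain $\sum b_t<\infty$ on $I$.

By Lemma 4.4(i),

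$$\mathbf 1_t\,(\|w_t\|/\|w_T\|)^{-q_0}\prod_{T\le i<t}(1+b_i)^{-1}$$

is a nonnegative supermartingale, so it has a finite limit. Thus $w_t$ is bounded away from zero on $I$. But $w_t\to0$ on $I$. Therefore $P(I)=0$.

Finally let $R^*(\theta)=\max_xR(x,\theta)$, a Lipschitz function. Comparison with constant policies gives

$$R^*(m_t)\le(1-\delta)V(m_t,\Sigma_t)\le(1-\delta)R(x_t,m_t)+\delta\,\mathrm E_tR^*(\theta).$$

Where learning is complete, this implies $R(x_t,\theta)\to R^*(\theta)$. Q.E.D.

## 5. Conclusion

Counting limit points gives a sufficient condition for learning. In the normal monopoly problem, a shortfall of one equation is compatible with opposite outcomes. Without an exogenous regressor the slope is almost surely missed. With one, and a prior that is not inert, it is almost surely learned unless the action converges to an endpoint.

We have not treated risk aversion, nonnormal priors or errors, or regressors that violate (A3). The theorem also gives no rate. The series that forces learning in Lemma 4.3 diverges very slowly, so the action may remain near a wrong value for a long time.

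## Appendix

Write $\langle z\rangle=1+|z|$. By (A1), almost surely $|z_t|=O(\log t)$ and $B_t=t\,\mathrm{Id}+o(t^{0.51})$. We use four standard facts. The first three hold up to null sets.

**(F1)** If $Y_t\in[0,1]$ is $F_{t+1}$-measurable, then $\sum Y_t$ and $\sum\mathrm E_tY_t$ converge on the same event [Freedman (1973)].

**(F2)** A martingale converges where the sum of its conditional variances is finite.

**(F3)** Let $a_t$ be $F_t$-measurable and let $z_{t1}$ be the first coordinate of $z_t$. Then $\sum a_t^2<\infty$ wherever $\sum a_tz_{t1}$ converges. This is a case of the theorem of Gundy (1967) on martingale differences with unit conditional variance and conditional absolute mean bounded below.

**(F4)** There is $c_0>0$ such that $P(|a+b\cdot z|\ge c_0(|a|+|b|))\ge c_0$ for all $a,b$. This follows from the Paley–Zygmund inequality.

**Lemma A.1.** *Fix a policy as a function of the innovations. Run (3) from $(m,\Sigma)$ and from $(m,\tilde\Sigma)$, where both matrices are positive semidefinite with norm at most $\|\Sigma_0\|$. Then, uniformly over policies,*

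$$\mathrm E|m_j-\tilde m_j|^2\lesssim(1+j)^5\|\Sigma-\tilde\Sigma\|^2.$$

*In particular $V$ is continuous on this set of beliefs.*

*Proof.* Both runs have the same $S_j=\sum_{i<j}X_iX_i^\top$. We have

$$\Sigma_j-\tilde\Sigma_j=(\mathrm{Id}-\Sigma_jS_j)(\Sigma-\tilde\Sigma)(\mathrm{Id}-S_j\tilde\Sigma_j).$$

This is immediate for invertible matrices and extends by continuity. Hence $|\xi_j-\tilde\xi_j|\lesssim(1+\|S_j\|)^2\langle z_j\rangle^3\|\Sigma-\tilde\Sigma\|$. Now sum the variances of the increments $(\xi_j-\tilde\xi_j)e_j$. Continuity of $V$ follows because $R$ is affine in $\theta$ with bounded coefficients. ■

**Proof of Lemma 4.1.** The vector $(\bar x_t,\vartheta_t)$ is $B_t^{-1}$ times a block of $\Lambda_t$, so it is bounded. By (4), $v_\infty=0$ implies $\Sigma_\infty=0$, and then learning is complete.

Suppose $v_\infty>0$. We have

$$v_t-v_{t+1}=\frac{v_t^2(\hat d_t\cdot X_t)^2}{1+v_t(\hat d_t\cdot X_t)^2+o(1)},\qquad \hat d_t\cdot X_t=x_t-\bar x_t-\vartheta_t\cdot z_t.$$

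So $\sum(\hat d_t\cdot X_t)^2<\infty$. By (F1) and (F4), the first two terms in (5) are summable. Since $\Sigma_t$ decreases, its entries have finite variation, and so does $\bar x_t$. This gives the stated limits and also $\sum(x_{t+1}-x_t)^2<\infty$.

By the Cauchy–Schwarz inequality, the third term in (5) is at most

$$\mathrm E_t\sum_{i\ge t}a_{i-t}(x_{i+1}-x_i)^2,\qquad a_l=\sum_{j>l}j\delta^j.$$

Let $\tau$ be the first $t$ with $\sum_{i<t}(x_{i+1}-x_i)^2>n$. Sum the bound over $t<\tau$ and take expectations. The indices $i<\tau$ contribute at most a constant times $n+1$. The others contribute at most a constant times $\sum_l la_l<\infty$. Since $n$ is arbitrary, (5) follows.

The third term thus tends to zero. As $C$ is uniformly continuous, $V(m_t,\Sigma_t)-R(x_t,m_t)/(1-\delta)\to0$. Continuity of $V$ gives the optimality of the constant policy. Q.E.D.

**Proof of Proposition 3.1.** (i) The law of $\omega$ is rotation invariant, and $\log|\cdot|$ is subharmonic in dimension $k+1\ge2$. Its mean over every sphere centered at $w$ is therefore nonnegative. The mean is positive when the radius exceeds 2.

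(ii) In this part constants depend only on $B$. Let $S=|w+\lambda\omega|^2$, $\mu=\mathrm ES=1+(k+1)\lambda^2$ and $Y=S/\mu$. Independence gives $\mathrm E(S-\mu)^4\lesssim(\lambda^2+k\lambda^4)^2$, so $\mathrm E(Y-1)^4\lesssim(\lambda^2/\mu)^2$. The normal coordinate alone gives $\mathrm EY^{-3/8}\lesssim(\mu/\lambda^2)^{3/8}$. By Hölder's inequality,

$$\mathrm E[Y^{-1/4};Y\le\tfrac12]\lesssim(\mu/\lambda^2)^{1/4}(\lambda^2/\mu)^{2/3}\le1.$$

Since $Y-1-\log Y\lesssim(Y-1)^2(1+Y^{-1/8})$, the Cauchy–Schwarz inequality yields $-\mathrm E\log Y\lesssim\lambda^2/\mu$. Also $\log\mu\ge(k+1)\lambda^2/\mu$. Hence $\mathrm E\log S>0$ for large $k$. Q.E.D.

**Proof of Proposition 3.2.** Where learning is incomplete, $x_\infty$ is an endpoint by Theorem 2.1, and it maximizes $R(\cdot,m_\infty)$ by Lemma 4.1. In case (i) this is impossible. In case (ii) it requires $m_\infty\cdot c(x_L)\le0$ or $m_\infty\cdot c(x_U)\ge0$. By Jensen's inequality, the exponential moments of $m_\infty\cdot c(x)$ are at most those of $\theta\cdot c(x)$. The Chernoff bound gives the result. Q.E.D.

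From now on we often drop the subscript $t$ and mark date $t+1$ by a superscript $+$. The vectors $n,c,d$ are evaluated at $p=p_t$.

**Lemma A.2.** *At a regular date, for every action $x=p+u$ and every $z$,*

$$n\cdot\Sigma n\asymp1/t,\quad |n\cdot\Sigma X|\lesssim\langle z\rangle/t,\quad |\Sigma X|\lesssim|\sigma|+\langle z\rangle/t,\quad s^2-1\lesssim\sigma^2+\langle z\rangle^2/t. \tag{11}$$

*If $t+1$ is also regular, then $\langle z\rangle^2\lesssim t^{0.51}$ and, with deterministic constants,*

$$|p^+-p|\lesssim|\sigma|\langle z\rangle/t,\qquad |\kappa^+-\kappa|\lesssim\sigma^2+|\sigma|\langle z\rangle/t, \tag{12}$$

$$g^+=g+\sigma e/s+O(|\sigma|\langle z\rangle/t),\qquad G^+=G+uz+O(t^{-0.49}|\sigma|\langle z\rangle). \tag{13}$$

*Proof.* The first two bounds in (11) follow from (4) and $n\cdot\hat d=O(1/t)$. The $\beta$ coordinate of $\Sigma X$ is $v\,\hat d\cdot X=(\sigma-n\cdot\Sigma X)/p$. With (4), this gives the other two.

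The bound on $z$ follows from $B^+-B=(1,z)(1,z)^\top$. The quadratic (6) for date $t+1$ takes the value $-(n\cdot\Sigma X)\sigma/s^2$ at $p$. Its smaller root is $\bar x^+/2+O(1/t)$, which is bounded away from $p$ by the choice of $H$. This bounds $p^+-p$. The rest follows from (3) and the identities

$$\kappa^+=\kappa-(\Sigma X)_\beta\,\sigma/s^2+2v^+(p^+-p),\qquad G^+=G+uz-(p^+-p)\Lambda^+_{\phi\alpha}.\ ■$$

We also need a decomposition of profit. Let $M=\theta\cdot c(p)-C'(p)$ and $D=\theta\cdot n(p)$. Since $\beta=(M+C'(p)-D)/p$,

$$R(x,\theta)-R(p,\theta)=M\psi_p(x)-D(x-p)^2/p+\rho_p(x), \tag{14}$$

where

$$\psi_p(x)=x(x-p)/p,\qquad \rho_p(x)=C'(p)\psi_p(x)-C(x)+C(p).$$

For $p$ near $H$, $|\psi_p(x)|\lesssim|x-p|$ and $|\rho_p(x)|\lesssim(x-p)^2$.

**Proof of Lemma 4.2.** We may suppose that $|g|>K|u|+K\sqrt L|\gamma|$. The current expected gain from $p+u$ over $p$ is $gu+O(u^2)$. Choose a small constant $c_1$ so that, with $\tilde u=c_1g$, the action $p+\tilde u$ is feasible and gains at least $c_1g^2/2$. For large $K$, the optimal action gains at most $c_1g^2/4$.

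Consider the following deviation. Choose $p+\tilde u$. After the innovation $(e,z)$, act as the optimal policy would after $(\chi(z)e,z)$, using the same functions of later innovations. The sign $\chi(z)=\pm1$ is chosen below. Since $(\chi(z)e,z)$ has the law of $(e,z)$, we can couple the two policies so that all later actions agree. The first revision of the mean is then $\chi\tilde\xi e$ in place of $\xi e$.

Define the bounded variables

$$Y_1=\sum_{j\ge1}\delta^j\psi_p(x_{t+j}),\qquad Y_2=\sum_{j\ge1}\delta^j(x_{t+j}-p)^2/p.$$

By (14), the deviation changes future expected profit by

$$\mathrm E_t[(\chi\tilde\sigma/\tilde s-\sigma/s)eY_1]-\mathrm E_t[(\chi\, n\cdot\tilde\xi-n\cdot\xi)eY_2]+\mathcal R,$$

where $\mathcal R$ comes from the later revisions of the mean. We bound the three terms in turn.

Let $\Psi(z)=\mathrm E_t[eY_1\mid z]$, and choose $\chi$ so that $\chi\tilde\sigma\Psi\ge0$. The first term is then at least $\mathrm E_t[(|\tilde\sigma|/\tilde s-|\sigma|/s)|\Psi|]$. If $|z|\le\sqrt L$, then by (7)

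$$|\tilde\sigma|\ge(\kappa c_1-1/K)|g|,\qquad |\sigma|\le(\kappa+1)|g|/K.$$

Also $\tilde s/s\lesssim1$, because $s\ge1$ is Lipschitz in the action. So for large $K$ the integrand is nonnegative when $|z|\le\sqrt L$. It is always bounded. The first term is therefore at least $-O(e^{-c_2L})$ for a constant $c_2>0$.

For the second term, use (11) and split according to whether $\langle z\rangle|e|\le L$. This product has exponential tails. After decreasing $c_2$, the term is $O(LQ/t+e^{-c_2L})$.

Finally, $\xi$ is Lipschitz in the action, uniformly in $z$. With (11) and $|\gamma|\le|g|$, this gives

$$\|\tilde\Sigma^+-\Sigma^+\|\le|\tilde\xi-\xi|(|\tilde\xi|+|\xi|)\lesssim|g|(|g|+1/t)\langle z\rangle.$$

Apply Lemma A.1 conditionally on $(e,z)$, and then the Cauchy–Schwarz inequality. We obtain $|\mathcal R|\lesssim|g|(|g|+1/t)\sqrt Q$.

The deviation cannot be profitable, so

$$g^2\lesssim g^2\sqrt Q+|g|\sqrt Q/t+LQ/t+e^{-c_2L},$$

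with a constant independent of $K$. Since $Q\le1/t_0$, this implies $g^2\lesssim LQ/t+e^{-c_2L}$. Thus (8) holds for large $K$. Q.E.D.

**Proof of Lemma 4.3.** Let $\ell_t=\sqrt{\log t}/t$, $f_t(g)=(g^2+\ell_t^2)^{1/2}$ and $\Delta_t=\sigma_te_t/s_t$. By convexity,

$$Z_t=f_t(g_t+\Delta_t)-f_t(g_t)-f_t'(g_t)\Delta_t\ge0.$$

By (13), on $I$ and for large $t$,

$$f_{t+1}(g_{t+1})-f_t(g_t)\ge f_t'(g_t)\Delta_t+Z_t-O(|\sigma_t|\langle z_t\rangle/t)-(\ell_t-\ell_{t+1}).$$

Because $\sum\bar\sigma_t^2<\infty$, the last two terms are summable, and $\sum f_t'(g_t)\Delta_t$ converges by (F2). The left side telescopes. Hence $\sum Z_t<\infty$, and by (F1) $\sum\mathrm E_t\min(1,Z_t)<\infty$.

Fix an integer $A$ and consider a regular date with $|g|\le A(\bar\sigma+\ell)$. By (F4) and the normality of $e$, the event described in each case below has probability bounded away from zero, for fixed $A$.

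- If $\bar\sigma\le\ell$, take the event that $|\Delta|$ lies between two suitable positive multiples of $\bar\sigma$. On the relevant interval $f_t''$ is at least a constant times $1/\ell$. So $Z$ is at least a constant times $\bar\sigma^2/\ell$.
- If $\bar\sigma>\ell$, take the event that $g\Delta\le0$ and $|\Delta|\ge(4A+2)\bar\sigma$. Then $Z\ge|\Delta|-|g|-f_t(g)\ge\bar\sigma$.

Consequently, on $I$ and for every $A$,

$$\sum_{t:\ |g_t|\le A(\bar\sigma_t+\ell_t)}\min(\bar\sigma_t,\ \bar\sigma_t^2/\ell_t)<\infty. \tag{15}$$

For $A\ge2K$ this sum includes all responsive dates, so at those dates $\bar\sigma_t$ is at most $\ell_t$ plus a summable term. At the other dates, (9) with $L=10K\log t$ gives

$$\bar\sigma_t\lesssim\sqrt{\log t}\,\big(|G_t|/t+\sqrt{Q_t/t}\big)+t^{-10}. \tag{16}$$

Thus $t^{-0.1}\bar\sigma_t\le a_t(1+|G_t|)$ with $\sum a_t<\infty$. By (13),

$$G_{t+1}=G_t+u_tz_t+O(t^{-0.48}\bar\sigma_t),$$

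and $\sum u_tz_t$ converges by (F2). Gronwall's inequality shows that $G_t$ is bounded. It follows that $\sum t^{-0.1}\bar\sigma_t<\infty$, that $G_t$ converges, and that $G_\infty-G_t=\sum_{i\ge t}u_iz_i+O(t^{-0.38})$.

Suppose $G_\infty\neq0$. Then $\bar\sigma_t$ is eventually at least a constant times $1/t$, so each late term of (15) is at least a constant times $1/(t\sqrt{\log t})$. By (8) with $L=10K\log t$, for some $A$ the sum includes all large dates with $Q_t\le1/t$. Over the remaining dates $\sum1/t\le\sum Q_t<\infty$. So the sum in (15) diverges, a contradiction. Q.E.D.

**Proof of Lemma 4.4.** Write $w=(h,G)$, and put

$$\hat w=w+u\omega,\qquad \check w=\hat w+\big((\gamma\cdot z)e/\kappa,\,0\big).$$

By (7) and Lemma A.2,

$$|\check w-\hat w|\lesssim r\langle\omega\rangle^2/t,\qquad |w^+-\check w|\lesssim\eta(|u|+r/t)\langle\omega\rangle^4\ \text{ on }\mathcal E. \tag{17}$$

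*Step 1: negative moments.* We claim that

$$\mathrm E_t[(r^+/r)^{-1/2};\mathcal E]+\mathrm E_t(|\hat w|/r)^{-1/2}\lesssim(1+|\lambda|)^{-1/2}. \tag{18}$$

Fix a $z$ for which $\mathcal E$ can occur. Then $p^+$, $\kappa^+$ and $G^+$ do not depend on $e$. So $w^+=w^0+(\zeta e,0)$, where $w^0$ is fixed and

$$\zeta=\big(\sigma+2(p^+-p)(\Sigma X)_\beta\big)/(s\kappa^+).$$

Since $\langle z\rangle^2/t$ is small, (12) gives $|\zeta|\gtrsim|\sigma|/\langle z\rangle$. By (7), $|u|\lesssim|\sigma|+|G||z|/t$. Substituting in (13) gives $|G|\lesssim|G^+|+|\sigma|\langle z\rangle$. Also $|h|\lesssim|w^0|+|\sigma|$. Hence

$$r+|u|\lesssim\langle z\rangle^2(|w^0|+|\zeta|).$$

For standard normal $e$ we have $\mathrm E|w^0+(\zeta e,0)|^{-1/2}\lesssim(|w^0|+|\zeta|)^{-1/2}$. Integrating over $z$ bounds the first term of (18). The second is treated in the same way, with $w^0=(h,G+uz)$ and $\zeta=u$.

By (18) and Jensen's inequality, there is $\lambda_2$ such that both expectations in the lemma are at most one when $|\lambda|\ge\lambda_2$. This holds for all admissible $\nu$, $q_0$ and $q$. From now on let $|\lambda|\le\lambda_2$, and divide $w,\hat w,\check w,w^+$ by $r$. Thus $|w|=1$ and $\hat w=w+\lambda\omega$.

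*Step 2: part (ii).* For $a,b>0$ and $0<q\le\frac18$,

$$|a^{-q}-b^{-q}|\le4q|a-b|^{1/4}\min(a,b)^{-q-1/4},$$

$$a^{-q}\le1-q\log a+q^2(\log a)^2(1+a^{-1/8}).$$

With (17), (18) and Hölder's inequality, these give, for every $\nu\in[0,1]$,

$$\mathrm E_t[(\|w^+\|/\|w\|)^{-q};\mathcal E]\le1-q\,\mathrm E\log(\|\hat w\|/\|w\|)+O\big(q(q+\eta^{1/4})\big). \tag{19}$$

Taking $\nu=0$ and using (A3) proves (ii).

*Step 3: choice of $\nu$.* At responsive dates $|h|\le K_1|\lambda|$ for a constant $K_1$. This implies

$$\mathrm E|h+\lambda e|-|h|\ge c_3|\lambda| \tag{20}$$

for a constant $c_3>0$. We claim that, for some $\nu>0$,

$$\mathrm E\log(\|\hat w\|/\|w\|)>0\quad\text{whenever }|h|\le K_1|\lambda|,\ 0<|\lambda|\le\lambda_2. \tag{21}$$

Let $Y=|h+\lambda e|/|\hat w|$. Then

$$\log(\|\hat w\|/\|w\|)=\log|\hat w|+\log\frac{1+\nu Y}{1+\nu|h|}.$$

We have $\big|Y-|h|\big|\le2|\lambda||\omega|$, so $Y\lesssim|\lambda|\langle\omega\rangle$. Also $Y\ge|h+\lambda e|-Y|\lambda||\omega|$. Hence $\mathrm EY-|h|\ge c_3|\lambda|-O(\lambda^2)$. By Taylor's formula, the second logarithm has mean at least $\nu(c_3|\lambda|/2-O(\lambda^2))$. This proves (21) for $|\lambda|\le\lambda_1$, with $\lambda_1>0$ independent of $\nu$.

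On the compact set where $|w|=1$ and $\lambda_1\le|\lambda|\le\lambda_2$, the function $\mathrm E\log|\hat w|$ is positive by (A3). It is continuous, because (18) gives uniform integrability. The second logarithm is at least $-\nu$. So any $\nu\in(0,1]$ below the minimum of this function gives (21).

*Step 4: part (i).* For $a>0$ and $0<q\le\frac18$,

$$a^{-q}\le1-q(a-1)+O\big(q(a-1)^2(1+a^{-1/4})\big).$$

On $\mathcal E$ apply this to $a=\|w^+\|/\|w\|$, and use (17) to replace $a$ in the linear term by $\check a=\|\check w\|/\|w\|$. Off $\mathcal E$ use $0\le1-q(\check a-1)+q(\check a-1)^2$. With (18) we obtain

$$\mathrm E_t[(\|w^+\|/\|w\|)^{-q};\mathcal E]\le1-q(\mathrm E\check a-1)+O\big(q(\eta/t+\eta|\lambda|+\lambda^2)\big). \tag{22}$$

Since $\check w-w$ has mean zero, $\mathrm E\check a\ge1$. This proves (i) at unresponsive dates.

At responsive dates, Jensen's inequality in $z$ and (20) give $\mathrm E\check a-1\ge\nu c_3|\lambda|/2$. For large $t_0$, $\eta$ is as small as we wish. So (22) proves (i) when $|\lambda|\le\lambda_0$, for a constant $\lambda_0>0$ independent of $q$. When $\lambda_0\le|\lambda|\le\lambda_2$, the mean in (21) has a positive lower bound by compactness. Then (19) proves (i) for small $q_0$ and large $t_0$. Q.E.D.

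**Proof of Lemma 4.5.** Consider a regular date with $t^{-1/3}/4\le r_t\le1$. If it is unresponsive, (16) gives $|\lambda_t|\lesssim t^{-0.9}+t^{-0.1}\sqrt{Q_t}$. Since $u_t^2\le Q_t$, in either case

$$b_t\le\bar b_t:=K_2(t^{-1.1}+Q_t)$$

for a constant $K_2$.

Let $A_T$ be the event that all dates $t\ge T$ are regular with $r_t\le1$, that $\prod_{t\ge T}(1+\bar b_t)\le2^{q_0/2}$, and that $r_t\to0$. These events cover $I$.

Let $S\ge T$ and suppose $r_S>S^{-1/3}$. Let $\tau$ be the first $t\ge S$ with $\|w_t\|\le\|w_S\|/2$. For $S\le t<\tau$ we have $r_t\ge t^{-1/3}/4$. Consider

$$(\|w_t\|/\|w_S\|)^{-q_0}\prod_{S\le i<t}(1+\bar b_i)^{-1}.$$

Set this process to zero from the first date that is irregular or has $r_t>1$, and stop it at $\tau$. By Lemma 4.4(i) it is a nonnegative supermartingale starting from at most one. On $A_T$ it reaches $2^{q_0/2}$. Hence $P(A_T\mid F_S)\le2^{-q_0/2}$ whenever $r_S>S^{-1/3}$. By Lévy's zero–one law, $r_t\le t^{-1/3}$ eventually on $A_T$, and so on $I$.

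Lemma 4.3 now gives $\sum_{i\ge t}u_iz_i=O(t^{-1/3})$. Summation by parts shows that $\sum t^{0.3}u_tz_t$ converges. By (F3), $\sum t^{0.6}u_t^2<\infty$. Using (11), (12) and Lemma 4.3,

$$v_t-v_\infty=O\Big(\sum_{i\ge t}(u_i^2+i^{-2}\log^2i)\Big)=O(t^{-0.6}),$$

$$|p_t-x_\infty|=O\Big(\sum_{i\ge t}\bar\sigma_i\,i^{-1}\log^2i\Big)=O(t^{-0.8}).\qquad\text{Q.E.D.}$$

**Proof of Lemma 4.6.** *Step 1: a threshold for experimentation.* Fix an interior $p$ and $v>0$. Consider the auxiliary problem in which $D$ and $\phi$ are known and $M\sim N(0,p^2v)$. In this step write $u_j=x_j-p$. Observing $y_j$ amounts to observing $Mu_j/p+\varepsilon_j$. The posterior mean of $M$ is therefore

$$M_j=p\sum_{i<j}\frac{u_ie_i}{\sqrt{J_iJ_{i+1}}},\qquad J_j=1/v+\sum_{i<j}u_i^2.$$

For a policy $\pi$, viewed as a function of the innovations, put

$$\mathcal Q(\pi)=\mathrm E\sum_j\delta^ju_j^2,\qquad \Pi(\pi)=\mathrm E\sum_j\delta^j\big(M_j\psi_p(x_j)+\rho_p(x_j)\big).$$

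By (14), its gain over the constant policy $p$ is $\Pi(\pi)-D\mathcal Q(\pi)/p$. Since $\sum_j\delta^j\mathrm EM_j^2=O(\mathcal Q)$, we have $\Pi=O(\mathcal Q)$. Hence

$$\Gamma(p,v)=\sup\{p\,\Pi(\pi)/\mathcal Q(\pi):\ \mathcal Q(\pi)>0\}$$

is finite. The constant policy is optimal exactly when $D\ge\Gamma(p,v)$.

We show that $\Gamma$ is locally Lipschitz. Let $(p,v)$ and $(\tilde p,\tilde v)$ lie in a small compact neighborhood, at distance $\Delta$ from each other. Choose a smooth function $\varphi$ that vanishes near $x_L$ and $x_U$ and equals one on an open interval containing all the values of $p$ concerned. Replace each action $x$ of a policy by

$$\tilde x=x+(\tilde p-p)\varphi(x),$$

which is feasible for small $\Delta$. Then $u$ and $\psi$ change by $O(\Delta|u|)$, and each $J_j$ changes by a factor $1+O(\Delta)$. The function $\rho$ changes by $O(\Delta u^2)$. On the interval where $\varphi=1$ this holds because $C''$ is Lipschitz, and elsewhere because $|u|$ is bounded below. Thus $\sum_j\delta^j\mathrm E(\tilde M_j-M_j)^2=O(\Delta^2\mathcal Q)$. So $\Pi$ and $\mathcal Q$ change by $O(\Delta\mathcal Q)$, uniformly in $\pi$. Exchanging the two points proves the claim.

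*Step 2: the limit is strictly above the threshold.* On $I$ the limiting belief is that of the auxiliary problem at $(x_\infty,v_\infty)$, with $D$ equal to

$$D_\infty=m_\infty\cdot n(x_\infty)=\theta\cdot n(x_\infty).$$

By Lemma 4.1, $D_\infty\ge\Gamma(x_\infty,v_\infty)$. If equality holds, Step 1 and Lemma 4.5 give

$$\theta\cdot n(p_t)-\Gamma(p_t,v_t)=o(t^{-1/2}).$$

At a regular date the left side is normal given $F_t$, with variance $\asymp1/t$ by (11). The probability that $t$ is regular and the left side is within $at^{-1/2}$ of zero is therefore $\lesssim a$. By Fatou's lemma, equality has probability $\lesssim a$ on $I$, for every $a>0$. Hence $D_\infty>\Gamma(x_\infty,v_\infty)$ on $I$.

*Step 3: the bound on $Q_t$.* Fix a regular date and let $p=p_t$. Conditionally on $F_t$ and $(D,\phi)$, the variable $M$ is normal, with mean $\hat g$ and variance $p^2\hat v_t$, say. Given $F_t$, the covariance of $M$ with $(D,\phi)$ is $(0,\gamma_t)$. The covariance matrix of $(D,\phi)$ is at least $B_t^{-1}$. Therefore

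$$\mathrm E_t\hat g=g_t,\qquad \operatorname{Var}_t\hat g\lesssim t|\gamma_t|^2.$$

Since $p^2\hat v_t=\operatorname{Var}_tM-\operatorname{Var}_t\hat g$, we have $\hat v_t\to v_\infty$ on $I$.

Given $(D,\phi)$, the optimal continuation is a feasible policy in the auxiliary problem at $(p,\hat v_t)$, with $M-\hat g$ as the unknown. Its gain over the constant policy $p$, averaged over $(D,\phi)$, is nonnegative. By (14) and the definition of $\Gamma$,

$$0\le\mathrm E_t\Big[\hat g\sum_j\delta^j\psi_p(x_{t+j})\Big]+\frac1p\,\mathrm E_t\Big[\big(\Gamma(p,\hat v_t)-D\big)\sum_j\delta^j(x_{t+j}-p)^2\Big].$$

It follows that, for every real $a>0$,

$$aQ_t\lesssim\sqrt{(g_t^2+t|\gamma_t|^2)Q_t}+\mathrm E_t\max\{0,\ a+\Gamma(p,\hat v_t)-D\}.$$

On $I$, Step 2 provides an $a>0$ with $\mathrm E_tD\ge\Gamma(p_t,\hat v_t)+2a$ for all large $t$. Given $F_t$, $D$ is normal with variance $O(1/t)$. So the last term is exponentially small in $t$, and the lemma follows. Q.E.D.
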